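\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\opt}{^\star}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Wb}{\overline{W}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\begin{center}
{\Large Easy Stochastic Problems with Unknown Sample Minima:\\[3pt]
A Nearly Quadratic Lower Bound in High Dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

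\begin{abstract}
When convex losses share a minimizer and satisfy an expected growth condition
with constant $\lambda_1$, the truncated method of Asi and Duchi comes within
distance $\epsilon$ of a solution in $O(\lambda_1^{-1}\log\frac1\epsilon)$
steps. Each step requires the minimum value of the sampled loss. We determine,
up to logarithmic factors, the dimension-free cost of doing without these
values. In high dimension, every randomized algorithm needs
$\Omega(\lambda_1^{-2}/\log\frac1{\lambda_1})$ evaluations of a loss and its
subgradient to reach constant accuracy, and
$\Omega(\lambda_1^{-2}\log\frac1\epsilon/\log^2\frac1{\lambda_1})$ to reach
accuracy $\epsilon$. This holds even if the algorithm revisits its samples at
will, knows the optimal value of the population objective, and may request the
exact minima of $c/\lambda_1$ of its samples, for a small numerical constant
$c$. A normalized subgradient method, given $\lambda_1$ and a bound on the
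initial distance, matches the lower bound up to logarithmic factors. The hard
problems are unconstrained and non-smooth, and their subgradient norms vary over
a wide range.
\end{abstract}

\section{Introduction}

We study what an algorithm must know about its samples in order to converge
quickly on the problem
\begin{equation}\label{eqn:objective}
\mathop{\rm minimize}_{x\in\X}\quad F(x)=\E_P[f(x;S)].
\end{equation}
Here $\X\subset\R^n$ is closed and convex, each loss $f(\cdot;s):\R^n\to\R$ is
convex, and $f'(x;s)\in\partial f(x;s)$ is a measurable choice of subgradient.

Asi and Duchi~\cite{AsiDu19} approach problem~\eqref{eqn:objective} by
repeatedly minimizing a regularized model of a sampled loss. The cheapest of
their improvements on the linear model is the \emph{truncated} model, which
gives the update
\begin{equation}\label{eqn:truncated}
x_{k+1}=\argmin_{x\in\X}\Big\{\max\big\{f(x_k;S_k)+
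\langle f'(x_k;S_k),x-x_k\rangle,\ \inf_{\X}f(\cdot;S_k)\big\}
+\frac{\norm{x-x_k}^2}{2\alpha_k}\Big\}.
\end{equation}
It needs one number beyond first-order information, the minimum of the sampled
loss, which they assume an oracle supplies. To state the resulting guarantee,
define the gap and the length of the Polyak step,
\[
\Delta(x;s):=f(x;s)-\inf_\X f(\cdot;s)
\qquad\text{and}\qquad
\xi(x;s):=\frac{\Delta(x;s)}{\norm{f'(x;s)}},
\]
with $0/0=0$. The relevant problems are those that Asi and Duchi call
\emph{easy}.

\begin{assumption}[Shared minimizers]\label{ass:easy}
The set $\X\opt=\argmin_\X F$ is non-empty, and each $x\opt\in\X\opt$ satisfies
$\Delta(x\opt;S)=0$ almost surely.
\end{assumption}

\begin{assumption}[Expected growth]\label{ass:growth}
There are $\lambda_0,\lambda_1>0$ and $\gamma\in\{0,1\}$ such that for all
$x\in\X$ and $\alpha>0$,
\[
\E\big[\min\{\alpha\Delta(x;S),\,\xi(x;S)^2\}\big]\ge
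\min\big\{\lambda_0\alpha\dist(x,\X\opt)^{1+\gamma},\,
\lambda_1\dist(x,\X\opt)^2\big\}.
\]
\end{assumption}

\noindent
The cases $\gamma=0$ and $\gamma=1$ are their sharp and quadratic growth
conditions. Under either one, the iteration~\eqref{eqn:truncated} with large
enough stepsizes satisfies~\cite[Lemma~4.1 and Props.~2--3]{AsiDu19}
\begin{equation}\label{eqn:rate}
\E[\dist(x_{k+1},\X\opt)^2]\le(1-\lambda_1)^k\dist(x_1,\X\opt)^2.
\end{equation}

Can the rate~\eqref{eqn:rate} be had without the oracle? For deterministic
problems it can, up to constants in the exponent, because suitably tuned
subgradient steps do as well as Polyak's~\cite{Goffin77}. One might expect the
same of stochastic problems, especially if the algorithm may query a sample many
times, as a bundle method does, or may estimate the minima as it runs. We show
that this expectation is wrong, and we quantify the loss in three steps.

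\begin{enumerate}[leftmargin=*]
\item Section~\ref{sec:lower} constructs high-dimensional problems on
$\X=\R^n$ that satisfy Assumptions~\ref{ass:easy} and~\ref{ass:growth}, and on
which the exponent $\lambda_1$ in~\eqref{eqn:rate} degrades to
$O(\lambda_1^2\log^2\frac1{\lambda_1})$ per oracle call. The bound covers every
randomized algorithm that observes loss values and subgradients, with
unrestricted memory and reuse of samples.

\item On the same problems, occasional use of the oracle does not help. The
bound persists if the algorithm may obtain the exact minima of $c/\lambda_1$
adaptively chosen samples, whereas the truncated method reaches constant
accuracy with $C/\lambda_1$ of them. As the number of minima crosses order
$1/\lambda_1$, the worst-case number of first-order calls thus falls from
nearly $\lambda_1^{-2}$ to order $\lambda_1^{-1}$.

\item Section~\ref{sec:upper} shows that the exponent $2$ is exact. Under the
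same assumptions, a restarted subgradient method that knows $\lambda_1$ and a
bound on the initial distance matches the lower bound up to logarithmic
factors. It uses each sample once and only looks at the direction of the
subgradient.
\end{enumerate}

\subsection{Related work}

The closest result is due to Chadha, Cheng, and Duchi~\cite{ChadhaChDu22}. They
prove lower bounds under Assumption~\ref{ass:growth} that match the
rate~\eqref{eqn:rate} up to numerical constants. Their bounds apply to the
truncated method itself, so they are of order $1/\lambda_1$ and cannot
distinguish algorithms that know the sample minima from those that do not. We
know of no larger published lower bound for the latter.

Stepsizes based on the optimal value go back to Polyak~\cite{Polyak69}. In
deterministic optimization, geometric stepsize decay~\cite{Goffin77}, search
over the optimal value~\cite{HazanKa19}, and restarts~\cite{RenegarGr22} replace
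this value at little cost. Stochastic versions of Polyak's method are now widely
studied~\cite{BerradaZiKu20,LoizouVaLaLa21}. Gower et al.~\cite{GowerEtAl25}
show how much adaptivity follows from knowing each loss at a solution, and they
single out this quantity as the one to approximate or learn; the methods
of~\cite{GowerDeRa21,GarrigosGoSc23} attempt to learn it. Orvieto et
al.~\cite{OrvietoLaLo22} and Orabona and D'Orazio~\cite{OrabonaDo25} show that
particular Polyak iterations can fail when their target values are wrong. Our
bound limits every learning scheme built from first-order calls on random
samples.

Standard stochastic lower bounds~\cite{NemirovskiYu83,AgarwalBaRaWa12} hide the
solution behind subgradients that often point the wrong way. Under
Assumption~\ref{ass:easy} no subgradient does so, and we need a different
construction. It borrows three tools. Maxima of hidden linear functions, and the
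nesting of rescaled copies of a problem, are due to Nemirovski and
Yudin~\cite{NemirovskiYu83}. The first step of Appendix~\ref{app:game} is the
string-guessing argument of Braun, Guzm\'an, and Pokutta~\cite{BraunGuPo17}.
The convexity of $\norm{z}^2-\dist(z,Q)^2$ for an arbitrary set $Q$ is
Asplund's observation~\cite{Asplund69}. The upper bound in
Section~\ref{sec:upper} is a short variant of known geometric decay
arguments~\cite{Goffin77,DavisDrCh24}.

\paragraph{Notation}
All norms are Euclidean, $[N]=\{1,\dots,N\}$, and $[t]_+=\max\{t,0\}$.
Logarithms are natural unless marked otherwise. The letters $c,c_1,C$ denote
positive numerical constants.

\section{Oracles and methods}\label{sec:methods}

We count the two kinds of information in the update~\eqref{eqn:truncated}
separately.

\begin{definition}\label{def:algorithm}
A \emph{$(k,m)$-algorithm} observes independent samples
$S_1,\dots,S_{k+m}\sim P$ and accesses the losses through
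\begin{enumerate}[label=(\roman*),leftmargin=*]
\item at most $k$ \emph{first-order calls}, each of which names a point
$x\in\X$ and an index $i$ and returns $f(x;S_i)$ and $f'(x;S_i)$;
\item at most $m$ \emph{minimum calls}, each of which names an index $i$ and
returns $\inf_\X f(\cdot;S_i)$.
\end{enumerate}
The calls may be randomized, adaptive, and interleaved in any order, and indices
may repeat. The algorithm then outputs a point $\widehat x$.
\end{definition}

\paragraph{Truncated methods:}
Running~\eqref{eqn:truncated} for $k$ steps is a $(k,k)$-algorithm. If
$\dist(x_1,\X\opt)\le2$, then~\eqref{eqn:rate} and Markov's inequality show that
$k=\lceil\lambda_1^{-1}\log(12/\epsilon^2)\rceil$ steps give
$\dist(x_{k+1},\X\opt)\le\epsilon$ with probability at least $2/3$.

\paragraph{Subgradient methods:}
Stochastic subgradient methods are $(k,0)$-algorithms, where $k$ counts all
evaluations. This includes variants with momentum, preconditioning, minibatches,
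or line searches, and variants that estimate the minima from observed losses.

\paragraph{Bundle methods:}
A method that builds a cutting-plane model of each sampled loss, or that
approximates a proximal step with a first-order inner solver, is also a
$(k,0)$-algorithm. Here $k$ is the total number of cuts.

\section{The lower bound and its consequences}\label{sec:lower}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is a numerical constant $c>0$ with the following property. Let
$0<\lambda_1\le c$, $\lambda_0>0$, $k\ge1$, and $0\le m\le c/\lambda_1$, and
define
\[
k_0:=\frac{c}{\lambda_1^2\log(1/\lambda_1)}.
\]
Then there are a dimension $n$, a uniform distribution $P$ on a finite set, and
a finite family of problems~\eqref{eqn:objective} on $\X=\R^n$, each with a
fixed subgradient selection, such that:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Each problem satisfies Assumptions~\ref{ass:easy} and~\ref{ass:growth}
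with constants $\lambda_0,\lambda_1$, for both $\gamma=0$ and $\gamma=1$. It has
a unique minimizer $x\opt$, with $\norm{x\opt}\le2$, and $F(x\opt)$ is the same
for all the problems.
\item For every $(k,m)$-algorithm, some problem in the family has
\[
\P\Big(\norm{\widehat x-x\opt}>\tfrac12\lambda_1^{2\lfloor k/k_0\rfloor}\Big)
\ge\frac12.
\]
\end{enumerate}
\end{theorem}

We defer the proof to Section~\ref{sec:proof-main} and first record what the
theorem says about complexity. The algorithm may depend on the family, so it may
know $\lambda_0$, $\lambda_1$, and $F(x\opt)$. Solving the bound in (ii) for $k$
gives a corollary.

\begin{corollary}\label{cor:complexity}
Let $\lambda_1\le c$, $m\le c/\lambda_1$, and $\epsilon\le\frac12$. Suppose that
in every dimension, some $(k,m)$-algorithm achieves
$\dist(\widehat x,\X\opt)\le\epsilon$ with probability at least $2/3$ on all
unconstrained problems that satisfy Assumptions~\ref{ass:easy}
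and~\ref{ass:growth} and have $\dist(0,\X\opt)\le2$. Then
\[
k\ge\frac{c}{\lambda_1^2\log(1/\lambda_1)}
\max\bigg\{1,\frac{\log(1/(2\epsilon))}{2\log(1/\lambda_1)}\bigg\}.
\]
\end{corollary}

At accuracy $\epsilon=\frac12$, then, an algorithm must make either order
$1/\lambda_1$ minimum calls or nearly $\lambda_1^{-2}$ first-order calls. The
truncated method uses the fewest minima, up to a constant factor, that permit
its speed. A bundle method without minima that reaches this accuracy from
$O(1/\lambda_1)$ samples needs
$\Omega(1/(\lambda_1\log\frac1{\lambda_1}))$ cuts per sample in the worst case.

The theorem has two limitations. The dimension is large, although polynomial in
$1/\lambda_1$ and in the reciprocal of the error in (ii). The proof also uses the
fact that Assumption~\ref{ass:growth} compares the gap with the subgradient at
the current point. We make no claim about the smaller class in which
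$\norm{f'(x;s)}$ is replaced by a global Lipschitz constant.

\subsection{The hard problems}\label{sec:construction}

An informal example shows the main idea. The proofs do not depend on it.

\begin{example}[Decoys]
Hide an index $J\in[N]$ and signs $\sigma\in\{\pm1\}^D$. Let $u$ range over the
simplex in $\R^N$, put $V(v)=\sqrt D\min_t\sigma_tv_t$, and for $j$ uniform on
$[N]$ take the loss
\[
\max\{-u_j-4\theta V(v),\,a_j\},\qquad a_J=-\tfrac12,\qquad
a_j=-2\theta\ \text{ for }j\ne J.
\]
For small $\theta$, the point $(e_J,\sigma/\sqrt D)$ minimizes every loss. With
$\theta\asymp1/N$ and $D\asymp N^2$, the subgradients have norm $O(1)$. Where
$V\le0$ and $u_j\le\theta$, the floor $a_j$ is invisible, so loss $J$ looks like
the $N-1$ decoys. Its gap is nevertheless at least a constant, so it contributes
order $1/N$ to $\E[\xi^2]$. Exposing the decoys by making $V$ positive takes
order $N^2$ calls.
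\end{example}

The example fails as it stands, because an algorithm can raise many coordinates
$u_j$ and see which losses become flat. We prevent this by capping the reward
for raising $u_j$. The cap removes the long Polyak step when $u_J$ is large, so
we hide $r\asymp\log N$ indices; an uninformed query leaves most of them
uncapped. Assumption~\ref{ass:growth} must also hold at points that the
algorithm is unlikely to find. A second kind of loss supplies long steps at
those points and is masked at the points the algorithm does find. A third kind
handles points far from every candidate solution. We now give the details.

\paragraph{Parameters:}
Let $N$ be an integer larger than a suitable numerical constant, and set
\begin{gather*}
r=\lceil384\log N\rceil,\qquad\theta=\frac{768}{N},\qquad
\eta=\frac{\theta^2}{2^{13}},\qquad D=N^2r,\qquad\rho=\frac1{120\sqrt D},\\
T=\Big\lfloor\frac D{40}\Big\rfloor,\qquad q=T^2,\qquad
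G=\Big\lceil\frac{450q}{\eta^2}\Big\rceil.
\end{gather*}
We use without comment inequalities that hold for all large $N$, such as
$\rho\le\theta\le1/300$ and $\theta/16\le N^{-1/2}$. Fix a number of
\emph{levels} $L\ge1$ and an integer
\begin{equation}\label{eqn:H}
H\ge4TG\rho^{-2L}/\eta^2.
\end{equation}

\paragraph{One level:}
A level has variables $z=(u,v,w)\in\R^{r\times N}\times\R^D\times\R^H$ and a
\emph{secret} $(J,\sigma,\tau)\in[N]^r\times\{\pm1\}^D\times\{\pm1\}^H$. Its
target $z\opt=(u\opt,v\opt,w\opt)$, which has norm $\sqrt3$, is
\[
u\opt_{b,j}=\frac{1\{j=J_b\}}{\sqrt r},\qquad v\opt=\frac\sigma{\sqrt D},
\qquad w\opt=\frac\tau{\sqrt H}.
\]
We call $b\in[r]$ a \emph{block}. For an array $A\in[H]^{q\times G}$, define
\begin{gather*}
U_{b,j}(z)=\sqrt r\,u_{b,j},\qquad
\mu(z)=\frac1r\sum_{b,j}[U_{b,j}(z)]_+,\qquad
V(z)=\sqrt D\min_{t\in[D]}\sigma_tv_t,\\
\Wb(z)=\langle w\opt,w\rangle,\qquad
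W_A(z)=\min_{i\in[q]}\frac{\sqrt H}{G}\sum_{p=1}^G\tau_{A_{ip}}w_{A_{ip}}.
\end{gather*}
The functions $\mu,V,\Wb,W_A$ all equal $1$ at $z\opt$. The function $\mu$ is
convex and $\sqrt N$-Lipschitz. Both $V$ and $W_A$ are concave, $V$ is
$\sqrt D$-Lipschitz, and $V(z)\le\langle v\opt,v\rangle\le\norm z$. Next, define
\begin{align*}
Q={}&\{z:\mu(z)\ge3\}\\
&\cup\big\{z:\Wb(z)\ge-\theta/8\text{ and }
\#\{b:U_{b,J_b}(z)>\theta/8\}\le r/4\big\}
\end{align*}
and
\[
\varphi(z)=\norm z^2-\dist(z,Q)^2=\sup_{y\in Q}\{2\langle z,y\rangle-\norm y^2\}.
\]
The second expression shows that $\varphi$ is convex. At each $z\in Q$ it has
value $\norm z^2$ and is differentiable with gradient $2z$.

\paragraph{The losses:}
Write $x=(x^{(1)},\dots,x^{(L)})$ and $z_\ell=x^{(\ell)}/\rho^{\ell-1}$. Let
$x^{(<\ell)}$ and $x^{(>\ell)}$ collect the earlier and later components. A
problem in the family is specified by one secret for each level, and
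\[
x\opt=(z_1\opt,\rho z_2\opt,\dots,\rho^{L-1}z_L\opt).
\]
Let $\mathcal K$ be the convex hull of all possible $x\opt$. Every
$y\in\mathcal K$ satisfies
\begin{equation}\label{eqn:hull}
\norm y\le2,\qquad\norm{y^{(>\ell)}}\le2\rho^\ell,\qquad
\mu(y^{(\ell)}/\rho^{\ell-1})\le1.
\end{equation}
A sample $s=(\text{type},b,j,e,A)$ is uniform on
\[
\{\text{probe},\text{rescue},\text{hull}\}\times[r]\times[N]\times\{0,1\}
\times[H]^{q\times G}.
\]
For the first two types, each level has a convex function $h_\ell$ and a floor
$a_\ell$, in which all functions of $z_\ell$ use the secret of level $\ell$.

For a \emph{probe} sample,
\begin{equation}\label{eqn:probe}
h_\ell(x)=-4\theta V(z_\ell)-\min\{U_{b,j}(z_\ell),\,\theta+W_A(z_\ell)\},
\qquad
a_\ell=\begin{cases}-1/2&\text{if }j=J_b,\\-2\theta&\text{otherwise.}\end{cases}
\end{equation}
For a \emph{rescue} sample, $a_\ell=0$, and $h_\ell$ is the maximum of the
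\emph{masked} piece and the \emph{open} piece, respectively
\begin{equation}\label{eqn:rescue}
\varphi(z_\ell)+2+16\eta-8W_A(z_\ell)
\qquad\text{and}\qquad
\norm{z_\ell}^2+2-8\Wb(z_\ell).
\end{equation}
When $\ell\equiv e\pmod2$, this maximum also includes the two \emph{distance}
pieces
\begin{equation}\label{eqn:distance}
\norm{z_\ell-z_\ell\opt}-\rho
\qquad\text{and}\qquad
\rho^{1-\ell}\norm{(x-x\opt)^{(<\ell)}}-\rho.
\end{equation}

Only finitely many functions $h_\ell$ arise as the levels, samples, and secrets
vary. Let $B\ge6$ bound all of them in absolute value on $\{\norm x\le4\}$, put
$\delta=\rho/(4B)$, and nest the levels by
\[
\psi_{L+1}(x)=\norm{x-x\opt},\qquad
\psi_\ell(x)=\max\{h_\ell(x),\,a_\ell+\delta\psi_{\ell+1}(x)\}.
\]
By downward induction, $|\psi_\ell|\le B$ and $|\delta\psi_{\ell+1}|\le\rho/4$ on
$\{\norm x\le4\}$. For $x$ in this ball, continuity therefore gives
\begin{equation}\label{eqn:switch}
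\begin{aligned}
h_\ell(x)\ge a_\ell+\rho/2&\quad\text{implies}\quad
\psi_\ell=h_\ell\text{ near }x,\\
h_\ell(x)\le a_\ell-\rho/2&\quad\text{implies}\quad
\psi_\ell=a_\ell+\delta\psi_{\ell+1}\text{ near }x.
\end{aligned}
\end{equation}
Each $\psi_1$ grows at most quadratically. We can thus fix $M$, independent of
the sample and the secrets, such that $M(\norm x^2-10)$ is strictly below
$\psi_1(x)$ for $\norm x\le3$ and strictly above it for $\norm x\ge4$. For a
scale $\Lambda>0$, the loss is
\begin{equation}\label{eqn:loss}
f(x;s)=\Lambda\cdot\begin{cases}
\max\{M(\norm x^2-10),\,\psi_1(x)\}&\text{for probe and rescue samples,}\\
\dist(x,\mathcal K)+\dist(x,\mathcal K)^2&\text{for hull samples.}
\end{cases}
\end{equation}
All these losses are convex. We obtain $f'$ by differentiating the formulas
above. At each finite maximum or minimum we take the first term that attains it.
For $\varphi$, norms, and hull losses we take the subgradient of least norm.

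\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

The proof uses three lemmas. The first, proved in Appendix~\ref{app:growth},
verifies the assumptions.

\begin{lemma}\label{lem:growth}
The losses~\eqref{eqn:loss} satisfy Assumption~\ref{ass:easy} with
$\X\opt=\{x\opt\}$. The minimum of a probe loss is
$\Lambda\sum_{\ell=1}^L\delta^{\ell-1}a_\ell$, and all other minima are zero.
There is a numerical constant $c_1\le1/120$ such that, for any $\lambda_0>0$ and
some $\Lambda$ independent of the secrets, Assumption~\ref{ass:growth} holds with
constants $\lambda_0$ and $c_1/(Nr)$. It holds for both values of $\gamma$ and
for every subgradient selection.
\end{lemma}

The other two lemmas concern a game against the secret of a single level. Fix a
list of arrays whose entries, taken over the whole list, are distinct. A player
has two kinds of move.
\begin{enumerate}[label=(\roman*),leftmargin=*]
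\item A \emph{query} is a pair $(z,A)$ with $\norm z\le\rho^{-L}$ and $A$ in the
list. The answer consists of the first index $t$ attaining the minimum in
$V(z)$, the sign $\sigma_t$, the first row $i$ attaining the minimum in
$W_A(z)$, and the signs $(\tau_{A_{ip}})_{p\le G}$.
\item A \emph{test} is a pair $(b,j)$. The answer says whether $J_b=j$.
\end{enumerate}
Call a query \emph{tame} if
\begin{equation}\label{eqn:tame}
V(z)\le0,\qquad W_A(z)\le0,\qquad|\Wb(z)|\le\eta,\qquad z\in Q.
\end{equation}

\begin{lemma}\label{lem:local}
Let $\norm x\le4$, let $s$ be a sample with array $A$, and suppose that
$(z_\ell,A)$ is tame for the secret of level $\ell$. Then $f(x;s)$ and $f'(x;s)$
are determined by $x$, $s$, the secrets of levels $1,\dots,\ell-1$, and the
answer to the query $(z_\ell,A)$.
\end{lemma}

\begin{proof}
Hull losses do not depend on the secrets. For the other types, note that the
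answer determines the values and the selected supergradients of $V$ and $W_A$ at
$z_\ell$.

For a probe sample, these determine the value and the selected subgradient of
$h_\ell$. Moreover, \eqref{eqn:tame} gives
$h_\ell(x)\ge-\theta\ge a_\ell+\theta$.

For a rescue sample, \eqref{eqn:tame} shows that the masked piece is at least
$\norm{z_\ell}^2+2+16\eta$. The open piece is at most $\norm{z_\ell}^2+2+8\eta$,
and the first distance piece is at most
$\norm{z_\ell}+\sqrt3<\norm{z_\ell}^2+2$. Hence only the masked piece and the
second distance piece can be active. The former is determined because
$\varphi(z_\ell)=\norm{z_\ell}^2$ and $\nabla\varphi(z_\ell)=2z_\ell$. The latter
involves only earlier levels. Moreover, $h_\ell(x)\ge2=a_\ell+2$.

In both cases $\psi_\ell=h_\ell$ near $x$ by~\eqref{eqn:switch}. Passing from
$\psi_\ell$ to $f$ involves only the secrets of earlier levels.
\end{proof}

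The last lemma, proved in Appendix~\ref{app:game}, says that a query that is not
tame is hard to find.

\begin{lemma}\label{lem:game}
Let the secret be uniformly random. If a deterministic player makes at most $T$
queries and at most $Nr/640$ tests, then with probability at least $4/5$ all of
its queries are tame.
\end{lemma}

We can now prove the theorem. Given $\lambda_1$, let $N$ be the largest integer
with $c_1/(Nr)\ge\lambda_1$. Then $Nr\asymp1/\lambda_1$ and
$r\asymp\log(1/\lambda_1)$. If $c$ is small enough, $N$ is as large as required,
and
\begin{equation}\label{eqn:translate}
T\ge k_0,\qquad m\le\frac{Nr}{640},\qquad
\rho\ge\frac1{120Nr}\ge\lambda_1.
\end{equation}
Put $\nu=\lfloor k/T\rfloor$ and $L=2\nu+1$. Take the least $H$ that
satisfies~\eqref{eqn:H} and $H\ge10((k+m)qG)^2$, so that $n=L(rN+D+H)$. Part (i)
follows from Lemma~\ref{lem:growth}. In particular, $F(x\opt)$ does not depend on
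the secrets, because at each level a probe sample has $j=J_b$ with probability
$1/N$.

For part (ii), draw the secrets independently and uniformly. It suffices to prove
the bound on average over them, for each value of the algorithm's internal
randomness. With probability at least $9/10$, the entries of the arrays in
$S_1,\dots,S_{k+m}$ are all distinct. Condition on any such samples.

Regard $\widehat x$ as one further first-order call, on $S_1$. Calls with
$\norm x>4$ have answers that do not depend on the secrets, and we ignore them.
Process the remaining first-order calls in order, keeping a current level $\ell$
that starts at $1$.
\begin{itemize}[leftmargin=*]
\item If the call's pair $(z_\ell,A)$ is tame, \emph{charge} the call to level
$\ell$. Advance to the next level once $T$ calls have been charged to this one.
\item Otherwise, declare level $\ell$ \emph{broken}, advance to the next level,
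and process the same call again.
\end{itemize}
The procedure stops if it passes level $L$.

We claim that each level $\ell$ is broken with probability at most $1/5$.
Condition on the secrets of all other levels. A player in the game for level
$\ell$ can then simulate the algorithm as follows. It answers each minimum call
with at most one test, using the formula in Lemma~\ref{lem:growth}. While the
current level is below $\ell$, it can run the charging procedure itself, and by
Lemma~\ref{lem:local} it can answer the charged calls without a query. From then
on, it submits the pairs $(z_\ell,A)$ of the next $T$ calls, or of all remaining
calls if there are fewer, and answers them as though they were tame. These
queries are legal, since $\norm{z_\ell}\le4\rho^{1-L}\le\rho^{-L}$. By
Lemma~\ref{lem:local}, the simulation agrees with the true run up to and
including the first query that is not tame. The claim follows from
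Lemma~\ref{lem:game}.

Suppose that some call is left uncharged. Then every level is either broken or
has been charged $T$ calls. At most $k$ calls have been charged, so at most $\nu$
levels are of the second kind, and at least $\nu+1$ are broken. By Markov's
inequality, this has probability at most $(2\nu+1)/(5(\nu+1))\le2/5$.

With overall probability at least $1/2$, therefore, either $\norm{\widehat x}>4$
or $\widehat x$ is tame at some level $\ell\le L$. In the first case,
$\norm{\widehat x-x\opt}>2$. In the second, since $\Wb$ is $1$-Lipschitz and
equals $1$ at $z_\ell\opt$,
\[
\norm{\widehat x-x\opt}\ge\rho^{\ell-1}(1-\eta)>\tfrac12\rho^{2\nu}
\ge\tfrac12\lambda_1^{2\lfloor k/k_0\rfloor},
\]
where the last step uses~\eqref{eqn:translate}. This proves the theorem.

\section{Near-optimality of normalized subgradient methods}\label{sec:upper}

It remains to show that the exponent $2$ cannot be raised. Let $\X$ be any closed
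convex set, and suppose we know $R\ge\dist(x_1,\X\opt)$. Run epochs of $K$ steps,
drawing a fresh sample at each step. In epoch $i=0,1,\dots$, use the update
\begin{equation}\label{eqn:normalized}
x_{k+1}=\mathrm{Proj}_\X\bigg(x_k-\frac{2^{-i}R}{\sqrt{8K}}\cdot
\frac{f'(x_k;S_k)}{\norm{f'(x_k;S_k)}}\bigg),
\end{equation}
with no move when the subgradient is zero.

\begin{proposition}\label{prop:upper}
Let Assumptions~\ref{ass:easy} and~\ref{ass:growth} hold with $\lambda_1\le1$,
and let $K\ge81/\lambda_1^2$. After $p$ epochs of~\eqref{eqn:normalized}, the
distance to $\X\opt$ is at most $2^{-p}R$ with probability at least
$1-pe^{-\lambda_1K/8}$.
\end{proposition}

\begin{proof}
By induction and a union bound, it suffices to treat the first epoch. Write
$d_k=\dist(x_k,\X\opt)$, $\xi_k=\xi(x_k;S_k)$, and $\beta=R/\sqrt{8K}$. Let
$x\opt$ be the projection of $x_k$ onto $\X\opt$. Convexity and
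Assumption~\ref{ass:easy} give
$\langle f'(x_k;S_k),x_k-x\opt\rangle\ge\Delta(x_k;S_k)$ almost surely. Hence
$0\le\xi_k\le d_k$ and
\begin{equation}\label{eqn:progress}
d_{k+1}^2\le d_k^2-2\beta\xi_k+\beta^2.
\end{equation}
Let $Y_k=\xi_k/d_k\in[0,1]$, with $Y_k=1$ if $d_k=0$. Letting $\alpha\to\infty$
in Assumption~\ref{ass:growth} shows that the conditional mean of $Y_k^2$ given
the past is at least $\lambda_1$. The same then holds for $Y_k$.

If $d_k^2\le R^2/8$ for some $k\le K$, then~\eqref{eqn:progress} gives
$d_{K+1}^2\le R^2/8+K\beta^2=R^2/4$, as desired. Otherwise,
summing~\eqref{eqn:progress} gives
\[
\sum_{k=1}^KY_k\le\frac{\sqrt8}{R}\cdot\frac{R^2+K\beta^2}{2\beta}
=\frac{9\sqrt K}2\le\frac{\lambda_1K}2.
\]
Since $e^{-y}\le1-(1-e^{-1})y$ on $[0,1]$, we have
$\E[\exp(-\sum_kY_k)]\le\exp(-(1-e^{-1})\lambda_1K)$. By Markov's inequality, the
displayed event has probability at most $e^{-\lambda_1K/8}$.
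\end{proof}

Take $R=2$, $p=\lceil\log_2(2/\epsilon)\rceil$, and
$K=\lceil\max\{81\lambda_1^{-2},8\lambda_1^{-1}\log(3p)\}\rceil$. Let $k\opt$ be
the least $k$ for which the guarantee in Corollary~\ref{cor:complexity} is
attainable. For $\lambda_1\le c$, $0\le m\le c/\lambda_1$, and
$\epsilon\le\frac12$, our two bounds give
\[
\frac{\log(1/\epsilon)}{\lambda_1^2\log^2(1/\lambda_1)}\ \lesssim\ k\opt\
\lesssim\ \bigg(\frac1{\lambda_1^2}+\frac{\log\log(4/\epsilon)}{\lambda_1}\bigg)
\log\frac1\epsilon.
\]
In the dimension-free worst case, loss values, repeated queries, and up to
$c/\lambda_1$ exact minima together improve on the
iteration~\eqref{eqn:normalized} by at most logarithmic factors. We do not know
whether those factors can be removed.

\appendix

\section{Proof of Lemma~\ref{lem:growth}}\label{app:growth}

We first show that a level becomes inactive near its target. This identifies the
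minimizer. We then find, at every other point, a set of samples with long Polyak
steps.

\begin{lemma}\label{lem:off}
Suppose $\norm{z_\ell-z_\ell\opt}\le15\rho$ and
$W_A(z_\ell)\ge\Wb(z_\ell)-\eta$. Then the probe function~\eqref{eqn:probe} and
the two rescue pieces~\eqref{eqn:rescue} are at most $a_\ell-\rho$, where
$a_\ell$ is the floor of the sample in question.
\end{lemma}

\begin{proof}
Write $z=z_\ell$. Since $15\rho=1/(8\sqrt D)=1/(8N\sqrt r)$, each of $V(z)$,
$\Wb(z)$, and $W_A(z)$ is at least $7/8$. Also
$|U_{b,j}(z)-1\{j=J_b\}|\le1/(8N)\le\theta/2$ and $\norm z^2\le7/2$. For a probe
sample with $j=J_b$, we get $h_\ell\le-7/8$. For one with $j\ne J_b$, we get
$h_\ell\le-\frac72\theta+\frac12\theta=a_\ell-\theta$. Because
$\varphi(z)\le\norm z^2$, both rescue pieces are at most
$\frac72+2+16\eta-7\le-1$.
\end{proof}

\subsection{Shared minimizers}

At $x\opt$, Lemma~\ref{lem:off} applies to every level and every array, and the
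distance pieces equal $-\rho$. By~\eqref{eqn:switch},
$\psi_\ell(x\opt)=a_\ell+\delta\psi_{\ell+1}(x\opt)$ for all $\ell$. Since
$\psi_\ell\ge a_\ell+\delta\psi_{\ell+1}$ everywhere, probe and rescue samples
satisfy
\begin{equation}\label{eqn:sharp}
f(x\opt;s)=\Lambda\sum_{\ell=1}^L\delta^{\ell-1}a_\ell
\qquad\text{and}\qquad
f(x;s)\ge f(x\opt;s)+\Lambda\delta^L\norm{x-x\opt}.
\end{equation}
Hull losses are non-negative and vanish at $x\opt$. This proves
Assumption~\ref{ass:easy}, the uniqueness of $x\opt$, and the formulas for the
minima.

\subsection{Expected growth}

Fix $x\ne x\opt$. Put $d=\norm{x-x\opt}$ and
$\delta_0=\min\{\delta^L/5,1/(225N)\}$. We will find a set of samples, of
probability $\pi\ge1/(12N)$, on which
\begin{equation}\label{eqn:goal}
\Delta(x;s)\ge\Lambda\delta_0\max\{d,d^2\}\quad\text{and}\quad
\xi(x;s)\ge\kappa d,\qquad\text{where }\pi\kappa^2\ge\frac{c_1}{Nr},
\end{equation}
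for every choice of subgradient. The expectation in Assumption~\ref{ass:growth}
is then at least $\min\{\pi\Lambda\delta_0\alpha d^{1+\gamma},\pi\kappa^2d^2\}$,
so that $\Lambda=12N\lambda_0/\delta_0$ completes the proof.

\paragraph{Points far from the hull:}
Suppose $\dist(x,\mathcal K)\ge d/(15\sqrt N)$. A hull loss has gradient norm
$\Lambda(1+2\dist(x,\mathcal K))$, so $\xi\ge\dist(x,\mathcal K)/2$. The hull
samples satisfy~\eqref{eqn:goal} with $\pi=1/3$ and $\kappa=1/(30\sqrt N)$.

\paragraph{Reduction to one level:}
From now on, assume
\begin{equation}\label{eqn:near}
\dist(x,\mathcal K)<\frac d{15\sqrt N}.
\end{equation}
Then $\norm x-2<(\norm x+2)/15$, so $\norm x<3$ and $d\le5$. For probe and rescue
samples, $f=\Lambda\psi_1$ near $x$, and~\eqref{eqn:sharp} gives the bound on
$\Delta$ in~\eqref{eqn:goal}. It remains to bound $\xi$.

Put $d_i=d/\rho^{i-1}$. Let $\ell$ be the first index in $[L]$ with
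$d_\ell>15\rho$, or $\ell=L+1$ if there is none. In either case $d_\ell\le15$,
and so
\[
\sum_{i\le\min\{\ell,L\}}\norm{z_i-z_i\opt}^2\le d_\ell^2\le225.
\]
Call $A$ \emph{accurate} if $W_A(z_i)\ge\Wb(z_i)-\eta$ at every level
$i\le\min\{\ell,L\}$. For uniformly random $A$, each of the $q$ averages in
$W_A(z_i)$ has mean $\Wb(z_i)$. Its variance is at most $\norm{z_i-z_i\opt}^2/G$,
because $\sqrt H\tau_tw_t=1+\sqrt H\tau_t(w_t-w_t\opt)$. By Chebyshev's
inequality and a union bound, $A$ is accurate with probability at least
$1-225q/(G\eta^2)\ge1/2$.

Consider a sample with an accurate array that is either a probe sample or a
rescue sample with $e\equiv\ell\pmod2$. Lemma~\ref{lem:off} applies at every
level $i<\ell$. Among these levels, distance pieces occur only for $i\le\ell-2$,
and there they are at most $d_i-\rho\le15\rho^2-\rho\le-\rho/2$.
By~\eqref{eqn:switch},
\[
f=\Lambda\sum_{i<\ell}\delta^{i-1}a_i+\Lambda\delta^{\ell-1}\psi_\ell
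\]
near $x$, and the same identity holds at $x\opt$. If $\ell=L+1$, it gives
$\xi=d$, so~\eqref{eqn:goal} holds with $\pi\ge1/6$ and $\kappa=1$.

Now let $\ell\le L$. We have $\psi_\ell(x\opt)\le a_\ell+\rho/4$. Whenever
$h_\ell(x)\ge a_\ell+\rho/2$, it follows from~\eqref{eqn:switch} that
\begin{equation}\label{eqn:depth}
\xi(x;s)\ge\frac{h_\ell(x)-a_\ell}{2\max_{g\in\partial h_\ell(x)}\norm g}.
\end{equation}
Write $z=z_\ell$, so that $\norm z\le15+\sqrt3\le17$. By~\eqref{eqn:hull},
\eqref{eqn:near}, and the Lipschitz continuity of $\mu$,
\begin{equation}\label{eqn:mass}
\mu(z)\le1+\sqrt N\rho^{1-\ell}\dist(x,\mathcal K)\le1+d_\ell/15\le2.
\end{equation}
Two cases remain.

\paragraph{Long steps from probe samples:}
Suppose that $\Wb(z)\ge-\theta/4$ and that at least $r/2$ blocks have
$U_{b,J_b}(z)\le\theta/4$. Use the probe samples with such a block $b$, with
$j=J_b$, and with an accurate array. They have probability
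$\pi\ge\frac13\cdot\frac12\cdot\frac1N\cdot\frac12$. For these samples,
\[
\theta+W_A(z)\ge\tfrac34\theta-\eta>U_{b,j}(z),
\]
so $h_\ell=-4\theta V-U_{b,j}$ near $x$. Consequently
\[
h_\ell(x)-a_\ell\ge\tfrac12-68\theta-\tfrac14\theta\ge\tfrac14.
\]
Every subgradient of $h_\ell$ at $x$ has norm at most
$\rho^{1-\ell}(4\theta\sqrt D+\sqrt r)=3073\sqrt r\rho^{1-\ell}$. Since
$\rho^{\ell-1}\ge d/15$, inequality~\eqref{eqn:depth} gives~\eqref{eqn:goal} with
$\kappa=1/(120\cdot3073\sqrt r)$.

\paragraph{Long steps from rescue samples:}
Suppose instead that $\Wb(z)<-\theta/4$ or that more than $r/2$ blocks have
$U_{b,J_b}(z)>\theta/4$. We claim that $\dist(z,Q)\ge\theta/16$. Let $y\in Q$. If
$\mu(y)\ge3$, then~\eqref{eqn:mass} gives $\norm{z-y}\ge N^{-1/2}\ge\theta/16$.
Otherwise, $y$ lies in the second set defining $Q$. Then either
$\Wb(y)-\Wb(z)\ge\theta/8$, or at least $r/4$ blocks have
$U_{b,J_b}(z)-U_{b,J_b}(y)\ge\theta/8$. The first alternative gives
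$\norm{z-y}\ge\theta/8$. The second gives
$\norm{z-y}^2\ge\frac r4\cdot\frac{(\theta/8)^2}{r}=(\theta/16)^2$. This proves
the claim.

Use the rescue samples with $e\equiv\ell\pmod2$ and an accurate array, which have
probability $\pi\ge1/12$. The masked piece minus the open piece is at most
\[
-\frac{\theta^2}{256}+16\eta+8\eta=-8\eta<0,
\]
so the masked piece is inactive near $x$. The subgradients of the remaining
pieces have norm at most $\rho^{1-\ell}(2\norm z+8)\le42\rho^{1-\ell}$.

To bound $h_\ell(x)$ from below, use~\eqref{eqn:hull}, \eqref{eqn:near}, and
$\rho^\ell<d/15$ to obtain
\[
\norm{(x-x\opt)^{(>\ell)}}\le\dist(x,\mathcal K)+4\rho^\ell\le d/3.
\]
Thus one of $\norm{(x-x\opt)^{(<\ell)}}$ and $\norm{(x-x\opt)^{(\ell)}}$ is at
least $d/3$. The distance pieces~\eqref{eqn:distance} then give
$h_\ell(x)\ge d_\ell/3-\rho\ge d_\ell/4>\rho/2$. Inequality~\eqref{eqn:depth}
yields~\eqref{eqn:goal} with $\kappa=1/336$, which completes the proof.

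\section{Proof of Lemma~\ref{lem:game}}\label{app:game}

We treat the three parts of the secret in turn, each time conditioning on the
other two. Four exceptional events arise, each of probability at most $1/20$.

\subsection{The signs $\sigma$}

Following~\cite{BraunGuPo17}, answer a query by scanning the coordinates in
decreasing order of $|v_t|$, with ties ordered by index. Stop at the first $t$
with $\sigma_tv_t\le0$. This is the first index attaining the minimum in $V(z)$.
If there is no such index, the scan inspects all $D$ signs.

In either case the answer depends only on inspected signs, so the other signs
remain independent and uniform. Each newly inspected sign stops the scan with
conditional probability at least $1/2$. The expected number of distinct signs
inspected during the game is therefore at most $2T$. If some query has $V(z)>0$,
then all $D$ signs are inspected. By Markov's inequality, this has probability at
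most $2T/D\le1/20$.

\subsection{The signs $\tau$}

Extend the player's strategy in any legal way to sequences of answers that cannot
occur. For each $(i_1,\dots,i_T)\in[q]^T$, define a \emph{forced run}. In it, the
$p$th query is answered with row $i_p$ of its array and the true signs on that
row, whether or not that row attains the minimum. The actual run always coincides
with one of these $q^T$ runs.

Fix a forced run and one of its queries $(z,A)$, and condition on the past. At
most $T$ rows have been revealed, and the signs outside them are independent and
uniform. At least $q-T$ rows of $A$ are unrevealed. Their entries are distinct, so
their averages are independent and symmetric. Hence
\[
\P(W_A(z)>0)\le2^{T-q}.
\]
By Cauchy--Schwarz and~\eqref{eqn:H}, the revealed coordinates contribute at most
$\rho^{-L}\sqrt{TG/H}\le\eta/2$ to $|\Wb(z)|$. Hoeffding's inequality, applied to
the other coordinates, gives
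\[
\P(|\Wb(z)|>\eta)\le2\exp\Big(-\frac{\eta^2H\rho^{2L}}8\Big)
\le2e^{-TG/2}\le2^{1-q}.
\]
Take a union bound over forced runs and queries. The probability that an actual
query has $W_A(z)>0$ or $|\Wb(z)|>\eta$ is at most $Tq^T(2^{T-q}+2^{1-q})$. Since
$q=T^2$, this is at most $1/20$ for large $N$.

\subsection{The indices $J$}

Only the answers to tests depend on $J$. Call a block \emph{exposed} once a test
in it has succeeded or it has received at least $N/2$ tests. Given the past, the
indices $J_b$ of the unexposed blocks are independent, and each is uniform on its
more than $N/2$ untested values.

A test in an unexposed block succeeds with conditional probability at most $2/N$.
With at most $Nr/640$ tests, the expected number of such successes is at most
$r/320$, and at most $r/320$ blocks receive $N/2$ or more tests. The expected
number of exposed blocks at the end of the game is thus at most $r/160$. By
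Markov's inequality, this number exceeds $r/8$ with probability at most $1/20$.

Now consider a query with $\mu(z)<3$. At most $24r/\theta=Nr/32$ pairs $(b,j)$
have $U_{b,j}(z)>\theta/8$. Given the past, the number of unexposed blocks with
$U_{b,J_b}(z)>\theta/8$ is a sum of at most $r$ independent indicators, and its
mean is at most $\frac2N\cdot\frac{Nr}{32}=\frac r{16}$. By Hoeffding's
inequality, it exceeds $r/8$ with probability at most $e^{-r/128}\le N^{-3}$. The
probability that this occurs at any query is at most $TN^{-3}\le1/20$.

Outside the four exceptional events, every query has $V(z)\le0$, $W_A(z)\le0$, and
$|\Wb(z)|\le\eta\le\theta/8$. In addition, either $\mu(z)\ge3$, or at most
$r/8+r/8=r/4$ blocks have $U_{b,J_b}(z)>\theta/8$. In both cases $z\in Q$, so
every query is tame.

\end{document}
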